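\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\K{\mathbb K}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\ph{\varphi}
\def\ep{\varepsilon}
\def\ox{\bar x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\bf Globalizing Newton's Method by Random Stepsizes\\ for Nonconvex Analytic Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Newton's method for nonconvex minimization is usually globalized by modifying the Hessian or by falling back on the gradient. We show that neither device is needed for a real-analytic function with a bounded initial level set. It suffices to reverse the Newton direction when it points uphill and to start Armijo backtracking from a random number in $[1/2,1]$. For every starting point outside an explicit null set, with probability one, all Newton systems are nonsingular, the geometric mean of the stepsizes stays away from zero, and the gradients converge to zero. Hessians may be indefinite along the iterates and singular in the limit; accumulation points may be saddles. The same conclusions hold for the hybrid gradient--Newton method with no positive eigenvalue threshold. The proof rests on an identity along the curve of points whose Newton lines meet at a given point. We also obtain linear convergence when the stationary points at the limiting level are local minimizers with quadratic or weighted power growth, and quadratic convergence of a simple variant at nondegenerate minimizers. An example shows that analyticity cannot be replaced by $\mathcal C^\infty$-smoothness.}

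\section{Introduction}

Newton's method for the unconstrained problem
\begin{equation}\label{problem}
\mbox{minimize}\quad\ph(x)\quad\mbox{subject to }x\in\R^n
\end{equation}
moves from an iterate $x^k$ along the solution $d^k$ of
\begin{equation}\label{newton}
\nabla^2\ph(x^k)d^k=-\nabla\ph(x^k).
\end{equation}
Far from a nondegenerate minimizer, this direction may point uphill or be nearly orthogonal to the gradient. An old response is to search along $\pm d^k$; see \cite[Section~3.1]{Fl}. This has not been regarded as a sound globalization, because the stepsizes can collapse. Newton's method with a line search can approach a nonstationary point even if the Hessian is positive definite at every iterate \cite{Ma}, and even if $\ph$ is strictly convex \cite{JT}; see also \cite{BMN}.

\medskip
Global results for the unmodified direction therefore typically assume convexity together with some control of the Hessian \cite{HAT,KSJ}. For nonconvex problems one either regularizes \eqref{newton}, as in \cite{NP}, or discards unsuitable Newton directions in favor of the gradient \cite{Beck}. Phat and Tran \cite{PT} recently developed the second approach into a general regularization-free framework, which includes a hybrid method and an extragradient Newton method. They use \eqref{newton} only if the smallest eigenvalue of the Hessian is at least a fixed threshold $\zeta>0$. Their methods thus become gradient descent in regions of negative curvature and near every singular minimizer.

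\medskip
This paper asks whether the Newton direction can be used \emph{whenever it exists}, with no safeguard at all. We answer affirmatively for analytic functions, provided that the first trial stepsize is random. Throughout, $\ph$ is real-analytic, its initial level set is bounded, and the starting point avoids an explicit null set. Our contributions are the following.
\begin{itemize}
\item We prove that Newton's method with sign reversal and randomized Armijo backtracking satisfies $\nabla\ph(x^k)\to0$ almost surely (Theorem~\ref{main}). No convexity, definiteness, or bound on the inverse Hessian is assumed. Gradient steps are optional and may be inserted by any rule.
\item We show that the geometric mean of the stepsizes is almost surely bounded away from zero, and we deduce power-type rates (Theorem~\ref{steps}). For Newton's method on a polynomial, the asymptotic stepsize bound depends only on the dimension, the degree, and the line-search parameters.
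\item We establish almost sure R-linear convergence when Newton steps are used with positive frequency and the limiting level contains only two kinds of stationary points: minimizers with quadratic growth, possibly nonisolated, and minimizers with weighted power growth (Theorem~\ref{linear}). The function need not be convex near either kind. A variant converges quadratically at nondegenerate minimizers (Theorem~\ref{quadratic}).
\item We deduce global minimization of analytic pseudoconvex and strongly quasiconvex functions, and we give a $\mathcal C^\infty$ counterexample to the main theorem.
\end{itemize}
Compared with \cite{PT}, we assume more smoothness and our conclusions hold almost surely. We prove convergence of the whole sequence only under additional conditions.

\medskip
Some earlier ideas are related to ours. The global Newton method of Hirsch and Smale \cite{HS} also changes the sign of the direction, but it tracks a curve and is not a descent method. Sumi \cite{Su} proved that random relaxation globalizes Newton's method for polynomials in one complex variable. Huynh and Engquist \cite{HE} treat nonconvex problems by adding full-dimensional noise to Newton iterates, whereas our iterates never leave the Newton line. We borrow from homogeneous dynamics the use of negative powers of analytic functions as Lyapunov functions \cite{EM,KM}. The main new ingredient is Proposition~\ref{identity}. It implies that a Newton step can be severely shortened only if a certain fixed analytic function grows sharply along it. A random step realizes this growth, and a bounded function cannot grow forever.

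\medskip
Section~\ref{sec:scheme} presents the algorithm and its one-step estimates. Section~\ref{sec:steps} bounds the stepsizes and derives global rates, and Section~\ref{sec:main} proves that all accumulation points are stationary. Local rates are studied in Section~\ref{sec:local}. Section~\ref{sec:examples} contains the quasiconvex case and examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Newton Scheme with a Randomized Line Search}\label{sec:scheme}

Write $g:=\nabla\ph$, $H:=\nabla^2\ph$, and $D:=\det H$. Where $D\ne0$, put
$$
d:=-H^{-1}g,\qquad \Delta:=-\la g,d\ra=\la g,H^{-1}g\ra .
$$
A point is \emph{regular} if $D\ne0$ and $\Delta\ne0$ there. Except in Example~\ref{smooth}, we assume the following.

\medskip\noindent
{\bf (A)} \emph{The function $\ph$ is real-analytic on $\R^n$, the point $x^0$ is regular, and $\Omega:=\{x\mid\ph(x)\le\ph(x^0)\}$ is bounded.}

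\begin{Algorithm}[\bf Newton methods with randomized backtracking]\label{alg}
Given $x^0$, $\sigma\in(0,1/2)$, and $\beta\in(0,1)$, repeat for $k=0,1,\ldots$:

\noindent{\bf Step 1.} By any measurable rule depending on the past, select the \emph{Newton direction} $p^k:=\operatorname{sign}(\Delta(x^k))\,d(x^k)$ or the \emph{gradient direction} $p^k:=-g(x^k)$.

\noindent{\bf Step 2.} Draw $\omega_k$ uniformly from $[1/2,1]$, independently of the past.

\noindent{\bf Step 3.} Let $\tau_k$ be the largest of the numbers $\tau=\omega_k\beta^i$, $i=0,1,\ldots$, such that
$$
\ph(x^k+\tau p^k)\le\ph(x^k)+\sigma\tau\la g(x^k),p^k\ra.
$$
\noindent{\bf Step 4.} Set $x^{k+1}:=x^k+\tau_kp^k$.
\end{Algorithm}

\begin{Remark}[\bf selection rules]
The case of main interest is the \emph{pure Newton method}, which never selects the gradient. Selecting the Newton direction exactly when $H(x^k)$ is positive definite gives the \emph{hybrid method} without a threshold. Alternating the two directions gives a threshold-free version of the \emph{extragradient Newton method} of \cite{PT}.
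\end{Remark}

\begin{Remark}[\bf well-posedness]\label{wellposed}
The nonregular points are the zeros of the analytic function $D\la g,\operatorname{adj}(H)g\ra$. A line through a regular point contains at most countably many of them, and the law of $\tau_k$ has no atoms. Hence almost surely all iterates are regular and every $p^k$ is a descent direction.

If an analytic $\ph$ has a nonempty bounded level set, then almost every point is regular. Indeed, $\ph-\la v,\cdot\ra$ has a local minimizer for all small $v$. By Sard's theorem, we can choose $v\ne0$ to be a regular value of $g$. At the corresponding minimizer, $H$ is positive definite and $g\ne0$. Thus the analytic function above does not vanish identically.
\end{Remark}

The letters $c,C$ denote positive constants that may change from line to line. Put $R:=2\operatorname{diam}\Omega$, and call $(x,z)$ \emph{admissible} if $x\in\Omega$ and $\|z\|\le R$. For a function $P$, set
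$$
\|P\|_{x,z}:=\max_{0\le s\le1}|P(x+sz)|.
$$
The symbol $\nabla^iP(x)[z^i]$ stands for the $i$th derivative of $P$ along $z$. The first lemma is of a known type \cite{FY,KM}, and we include a short proof.

\begin{Lemma}[\bf analytic families]\label{families}
Let $\Lambda\subset\R^l$ be compact, and let $Y$ be analytic near $\Lambda\times[0,1]$. For every sufficiently large integer $N$ there is $C$ such that each function $y=Y(\lambda,\cdot)$, $\lambda\in\Lambda$, satisfies
\begin{gather}
C^{-1}\|y\|_\infty\le\max_{0\le i<N}|y^{(i)}(0)|\le C\|y\|_\infty,\label{jet}\\
\operatorname{meas}\{s\in[0,1]\mid |y(s)|<\ep\|y\|_\infty\}\le C\ep^{1/N}\quad\mbox{for all }\ep>0.\label{remez}
\end{gather}
If $Y$ is a polynomial in $s$ of degree less than $N$, then $C$ depends only on $N$.
\end{Lemma}
\begin{proof}
The ring of analytic germs at a point is Noetherian. Hence, near each point of $\Lambda\times[0,1]$, some derivative $\partial_s^NY$ is a combination of the lower $s$-derivatives with analytic coefficients. Differentiation gives the same for all larger $N$. By compactness, for every large $N$ we have
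$$
|y^{(N)}(s)|\le C\mu(s)\ \mbox{ on }[0,1],\quad\mbox{where }\mu(s):=\max_{i<N}|y^{(i)}(s)|.
$$
In the polynomial case the left-hand side is zero. Gronwall's inequality yields $\max\mu\le C\min\mu$.

If $y\not\equiv0$, scale it so that $\min\mu=1$. Then $|y^{(i)}|\le C_1$ for $i\le N$. On each interval of length $1/(2C_1)$, some $y^{(i)}$ with $i<N$ has modulus at least $1/2$ throughout. If $i\ge1$, the part of that interval where $|y|\le\ep$ has measure at most $C\ep^{1/i}$ by the classical sublevel set estimate \cite{CCW}. If $i=0$, this part is empty for $\ep<1/2$. Thus $\operatorname{meas}\{|y|\le\ep\}\le C\ep^{1/N}$. In particular $c\le\|y\|_\infty\le C_1$, and both assertions follow.
\end{proof}

To describe one iteration, put $\delta_k:=-\la g(x^k),p^k\ra>0$. Let $T_k$ be the largest number in $(0,1]$ such that
\begin{equation}\label{Tdef}
|\ph(x^k+sp^k)-\ph(x^k)+s\delta_k|\le(1-\sigma)s\delta_k\quad\mbox{for all }s\in[0,T_k].
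\end{equation}
If $T_k<1$, then equality holds at $s=T_k$. Define also
$$
z^k:=T_kp^k,\qquad \ell_k:=\|z^k\|,\qquad r_k:=\ph(x^k)-\ph(x^{k+1}),\qquad m_k:=\min\Big\{\log\frac2{T_k},\ \log\frac{2R}{\ell_k}\Big\}.
$$
The segment $[x^k,x^k+z^k]$ lies in $\Omega$. The symbols $\E_k$ and $\Prob_k$ denote conditioning on everything that precedes the draw of $\omega_k$, which includes $T_k$.

\begin{Lemma}[\bf one iteration]\label{one}
There is an integer $\nu\ge2$ for which the following assertions hold.
\begin{itemize}
\item[\bf(i)] We have $\tau_k\ge\beta T_k/2$ and
$$
r_k\ge cT_k\delta_k,\qquad T_k\delta_k\ge c\,\ell_k^\nu,\qquad \ell_k\ge cT_k\|g(x^k)\|.
$$
At gradient iterations, $T_k\ge c$.
\item[\bf(ii)] For every analytic $P\colon\R^n\to\R$ there are $\gamma,C>0$ such that
$$
\E_k|P(x^{k+1})|^{-\gamma}\le Cm_k\|P\|_{x^k,z^k}^{-\gamma}.
$$
If $P$ is a polynomial, then $\gamma$ and $C$ depend only on its degree and on $\beta$.
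\item[\bf(iii)] There is $\gamma>0$ such that $\Prob_k\big(\|x^{k+1}-x^k\|\ge\ep,\ r_k\le\ep^{2\nu}\big)\le C\ep^\gamma$ for all $\ep\in(0,1)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Every trial value not exceeding $T_k$ is accepted. So either $\tau_k=\omega_k$ or $\tau_k>\beta T_k$, which gives the bounds on $\tau_k$ and $r_k$.

Since $\Omega$ is bounded, $\ph$ is nonconstant on every line that meets $\Omega$. By analyticity and compactness, there is $\nu\ge2$ with $\max_{1\le i\le\nu}|\nabla^i\ph(x)[u^i]|\ge c$ for all $x\in\Omega$ and $\|u\|=1$. Then \eqref{jet} yields
\begin{equation}\label{osc}
\|\ph-\ph(x)\|_{x,z}\ge c\|z\|^\nu\quad\mbox{for all admissible }(x,z).
\end{equation}
For $(x^k,z^k)$ the left-hand side is at most $2T_k\delta_k$. The bound on $\ell_k$ follows from $\|g\|\le\|H\|\|d\|$. The bound $T_k\ge c$ at gradient iterations follows from the Lipschitz continuity of $g$ on bounded sets. This proves {\bf(i)}.

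The exponent $i$ accepted in Step 3 satisfies $\beta T_k\le\beta^i\le1$ and $\beta^i\|p^k\|\le R$. There are at most $Cm_k$ such exponents, with $C$ depending only on $\beta$. For each of them put $t_i:=\max\{\beta^i,T_k\}\le\beta^{i-1}$, so that $(x^k,t_ip^k)$ is admissible. The density of $\omega_k\beta^i$ is at most $2\beta^{-i}$, and therefore
$$
\E_k|P(x^{k+1})|^{-\gamma}\le\frac2\beta\sum_i\int_0^1|P(x^k+st_ip^k)|^{-\gamma}ds.
$$
For $\gamma=1/(2N)$, estimate \eqref{remez} bounds each integral by $C\|P\|_{x^k,t_ip^k}^{-\gamma}\le C\|P\|_{x^k,z^k}^{-\gamma}$. This proves {\bf(ii)}.

The event in {\bf(iii)} requires $\ep\le\beta^i\|p^k\|\le R$, which leaves at most $C\log(2/\ep)$ exponents. For each of them, \eqref{osc} and \eqref{remez} show that $|\ph(x^k+\omega_k\beta^ip^k)-\ph(x^k)|\le\ep^{2\nu}$ has probability at most $C\ep^{\nu/N}$. Summation proves {\bf(iii)}.
\end{proof}

\section{Stepsize Bounds and Global Convergence Rates}\label{sec:steps}

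For a function $\psi$ analytic on $\{D\ne0\}$, let
$$
(S_i\psi)(x):=\frac1{i!}\nabla^i\psi(x)[d(x)^i]
$$
be its $i$th Taylor coefficient along the Newton line. Define recursively
\begin{equation}\label{psi}
\psi_0:=\Delta,\qquad \psi_k:=-\sum_{j<k}S_{k-j}\psi_j .
\end{equation}
The next result shows that these functions control $\ph$ along the Newton line. Its essential feature is the drop from order $k$ to order $k-2$ in \eqref{coeff}.

\begin{Proposition}[\bf backward Newton identity]\label{identity}
Let $D(x)\ne0$. For $(r,y)$ near $(0,x)$, let $X(r,y)$ be the solution near $x$ of $X+rd(X)=y$. Then, for small $s$ and $y=x+sd(x)$,
\begin{equation}\label{backward}
\ph(x)-\ph(y)=\frac{s\,\Delta(x)}{1+s}+\int_0^s\frac{r\,\Delta(X(r,y))}{(1+r)^2}\,dr.
\end{equation}
Consequently,
\begin{equation}\label{coeff}
|S_k\ph(x)|\le|\Delta(x)|+\sum_{i+j\le k-2}|S_i\psi_j(x)|\quad\mbox{for all }k\ge2.
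\end{equation}
\end{Proposition}
\begin{proof}
The map $X$ is analytic by the implicit function theorem. Fix $y$, and evaluate at $y$ the linearization of $\ph$ at $X=X(r,y)$:
$$
\Xi(r):=\ph(X)+\la g(X),y-X\ra=\ph(X)-r\Delta(X).
$$
The symmetry of $H$ and the Newton equation give
$$
\Xi'(r)=\la H(X)X',y-X\ra=r\la X',H(X)d(X)\ra=-r\frac{d}{dr}\ph(X).
$$
Therefore $(1+r)\frac d{dr}\ph(X)=\frac d{dr}\big(r\Delta(X)\big)$. Divide by $1+r$ and integrate by parts. Since $X(0,y)=y$ and $X(s,y)=x$, we obtain \eqref{backward}.

Next expand $\Delta(X(r,y))=\sum_jr^j\tilde\psi_j(y)$. Substituting $y=x'+rd(x')$, with $x'$ near $x$, gives $\Delta(x')=\sum_{i,j}r^{i+j}S_i\tilde\psi_j(x')$. Hence the $\tilde\psi_j$ obey \eqref{psi}, and so $\tilde\psi_j=\psi_j$. The integral in \eqref{backward} thus equals
$$
\sum_{i,j,l\ge0}(-1)^l\frac{l+1}{j+l+2}\,S_i\psi_j(x)\,s^{i+j+l+2}.
$$
Comparing the coefficients of $s^k$ proves \eqref{coeff}.
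\end{proof}

\begin{Lemma}[\bf short steps force growth]\label{growth}
There are constants $a,C\ge1$ and an analytic function $P\ge0$ on $\R^n$, positive exactly at the regular points, such that
\begin{equation}\label{growthineq}
|\ph(x+z)-\ph(x)+t\Delta(x)|\le C\Big(\frac{\|P\|_{x,z}}{P(x)}\Big)^a\,t^2|\Delta(x)|
\end{equation}
whenever $x$ is regular, $|t|\le1$, $z=td(x)$, and $(x,z)$ is admissible. If $\ph$ is a polynomial, then so is $P$, and $\deg P$, $a$, $C$ are bounded in terms of $n$ and $\deg\ph$.
\end{Lemma}
\begin{proof}
Apply \eqref{jet} to the family $\la H(x+sz)z,z\ra$. With Taylor's formula, this gives $N$ such that
\begin{equation}\label{finitejet}
|\ph(x+z)-\ph(x)-\la g(x),z\ra|\le C\max_{2\le k\le N+1}|\nabla^k\ph(x)[z^k]|
\end{equation}
for all admissible pairs. For a polynomial we may take $N=\deg\ph$.

If $D^e\psi$ extends analytically to $\R^n$, then so does $D^{e+2i}S_i\psi$. By induction, $D^{2j+1}\psi_j$ extends analytically. We can therefore define the analytic functions
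$$
W:=D^{2N+2},\qquad F_j:=W\psi_j,\qquad P_j:=F_0^2+\dots+F_j^2\quad(0\le j\le N),\qquad P:=WP_0\cdots P_N.
$$
The function $P$ is positive exactly at the regular points.

By \eqref{remez}, the segment $[x,x+z]$ contains a point at which each of $W,P_0,\ldots,P_N$ is at least $c$ times its maximum over the segment. Hence
$$
\frac{\|W\|_{x,z}}{W(x)}\prod_{j=0}^N\frac{\|P_j\|_{x,z}}{P_j(x)}\le G:=C\,\frac{\|P\|_{x,z}}{P(x)}.
$$
Each ratio on the left is at least $1$, so each is at most $G$.

Put $\rho_j:=\max_{l\le j}|\psi_l(x)|$. By \eqref{jet}, the Taylor coefficients of order at most $N$ of $W(x+sz)/W(x)$ are bounded by $CG$, and those of $F_j(x+sz)/W(x)$ are bounded by $CG\rho_j$. The first series has constant term $1$. Dividing the second by the first gives
\begin{equation}\label{Sij}
|t|^i|S_i\psi_j(x)|\le G_1\rho_j\quad\mbox{for }0\le i,j\le N,\quad\mbox{where }G_1:=CG^{N+1}\ge1.
\end{equation}
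Since $|t|\le1$, relations \eqref{psi} and \eqref{Sij} imply $|t|^k\rho_k\le G_1\sum_{j<k}|t|^j\rho_j$ for $1\le k\le N$. Thus $|t|^k\rho_k\le(1+G_1)^k|\Delta(x)|$ for $k\le N$. Now \eqref{coeff} and \eqref{Sij} yield
$$
|t|^k|S_k\ph(x)|\le t^2\Big(|\Delta(x)|+\sum_{i+j\le k-2}|t|^{i+j}|S_i\psi_j(x)|\Big)\le CG_1^{N+1}t^2|\Delta(x)|
$$
for $2\le k\le N+1$. Together with \eqref{finitejet}, this proves \eqref{growthineq}. In the polynomial case, Lemma~\ref{families} has been applied only to polynomials of degree bounded in terms of $n$ and $\deg\ph$.
\end{proof}

The values $\ph(x^k)$ decrease strictly to a limit $\ph_\infty$. Put $E_k:=\ph(x^k)-\ph_\infty$.

\begin{Theorem}[\bf stepsizes do not collapse]\label{steps}
Under {\rm(A)}, there are $\theta\in(0,1)$ and $k_0,C>0$ such that the following assertions hold for every selection rule.
\begin{itemize}
\item[\bf(i)] For each $\ep\in(0,1)$, with probability at least $1-\ep$, all $k\ge k_0+\log(1/\ep)$ satisfy
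$$
(T_0\cdots T_{k-1})^{1/k}\ge\theta,\qquad(\tau_0\cdots\tau_{k-1})^{1/k}\ge\frac{\beta\theta}2,\qquad\min_{i<k}\|\nabla\ph(x^i)\|\le Ck^{-1/\nu}.
$$
For the hybrid method, the last bound improves to $Ck^{-1/2}$.
\item[\bf(ii)] Almost surely, $E_k=O(k^{-1/(\nu-1)})$.
\end{itemize}
For the pure Newton method on a polynomial, $\theta$ can be chosen to depend only on $n$, $\deg\ph$, $\sigma$, and $\beta$.
\end{Theorem}
\begin{proof}
Take $P$ from Lemma~\ref{growth}. At a Newton iteration we have $\delta_k=|\Delta(x^k)|$. If $T_k<1$, equality in \eqref{Tdef} and estimate \eqref{growthineq} give
$$
\|P\|_{x^k,z^k}\ge cT_k^{-1/a}P(x^k).
$$
This inequality is trivial if $T_k=1$, and also at gradient iterations, where $T_k\ge c$.

Let $\Psi:=(\max_\Omega P/P)^\gamma$, with $\gamma$ from Lemma~\ref{one}(ii). Then $\Psi\ge1$ on $\Omega$, and
$$
\E_k\Psi(x^{k+1})\le C\log(2/T_k)\,T_k^{\gamma/a}\,\Psi(x^k)\le C_*T_k^\kappa\,\Psi(x^k),\qquad\kappa:=\frac\gamma{2a},
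$$
for some $C_*\ge1$. Thus $\Psi(x^k)\prod_{i<k}(C_*T_i^\kappa)^{-1}$ is a nonnegative supermartingale. By the maximal inequality, it never exceeds $\Psi(x^0)/\ep$ with probability at least $1-\ep$. On this event,
$$
\prod_{i<k}T_i^\kappa\ge(eC_*)^{-k}\quad\mbox{whenever }k\ge\log(\Psi(x^0)/\ep).
$$
This proves the first two bounds with $\theta:=(eC_*)^{-1/\kappa}$. The assertion on polynomials follows from the corresponding parts of Lemmas~\ref{one} and \ref{growth}.

Lemma~\ref{one}(i) gives $\sum_i(T_i\|g(x^i)\|)^\nu\le C$. The arithmetic--geometric mean inequality then yields the third bound. For the hybrid method we have $\delta_i\ge c\|g(x^i)\|^2$, and we use $\sum_iT_i\|g(x^i)\|^2\le C$ instead.

It follows from {\bf(i)} that almost surely, for all large $k$,
\begin{equation}\label{density}
T_k\ge\theta^{k+1}\qquad\mbox{and}\qquad\#\{i<k\mid T_i<t\}\le k\,\frac{\log\theta}{\log t}\quad\mbox{for all }t\in(0,1).
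\end{equation}
The \L ojasiewicz inequality \cite{Lo} states that $\|g\|\ge c|\ph-\ph(\ox)|^q$ near any point $\ox$, for some $q<1$. Covering the compact set $\{\ph=\ph_\infty\}$, we get $\|g(x^k)\|\ge cE_k$ for large $k$, with $c$ depending on the realization. Hence $E_{k+1}\le E_k-cE_k^\nu$ whenever $k$ is large and $T_k\ge\theta^2$. By \eqref{density}, these iterations have lower density at least $1/2$. Each of them increases $E_k^{1-\nu}$ by at least a fixed positive amount, which proves {\bf(ii)}.
\end{proof}

\section{Stationarity of Accumulation Points}\label{sec:main}

Theorem~\ref{steps} gives $\liminf\|g(x^k)\|=0$. It does not exclude rare long excursions away from the stationary set, during which $P$ grows from an extremely small value. To rule these out, we need a version of Lemma~\ref{growth} in which the function grows \emph{to a value that is not too small}. We obtain it by repeating the computation of Proposition~\ref{identity} in a field of orders of magnitude.

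A field with a non-Archimedean absolute value $|\cdot|_*$ is \emph{spherically complete} if every chain of closed balls has a common point. Every such valued field embeds in one that is algebraically closed and spherically complete; see \cite[Chapter~3]{ADH}. We call a derivation $\partial$ \emph{bounded} if $|\partial u|_*\le|u|_*$ for all $u$. The next lemma is in the spirit of the extension results for monotone derivations in \cite{ADH}.

\begin{Lemma}[\bf extension of bounded derivations]\label{extension}
Let $\K$ be algebraically closed and spherically complete, and suppose that all nonzero integers have absolute value $1$. Then every bounded derivation from a subfield $F$ into $\K$ extends to a bounded derivation of $\K$.
\end{Lemma}
\begin{proof}
By Zorn's lemma, we may assume that $\partial\colon F\to\K$ has no proper bounded extension.

Suppose that $F$ is not algebraically closed, and let $F'\subset\K$ be a finite extension of least degree $m\ge2$. The derivation extends uniquely to $F'$. Take $u\in F'\setminus F$. Its minimal polynomial $f$ has degree $m$, so $f'$ splits over $F$. Write $f(u+Z)=\sum_{i\ge1}b_iZ^i$. By the Newton polygon, the distance from $u$ to the nearest other root of $f$ is
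$$
\varrho=\min_{i\ge2}|b_1/b_i|_*^{1/(i-1)}.
$$
Since $|ib_i|_*=|b_i|_*$, this is also the distance from $u$ to the nearest root of $f'$. Choosing $u_0$ to be that root or zero, we find $u_0\in F$ such that $w:=u-u_0$ satisfies $|w|_*\le\min\{\varrho,|u|_*\}$.

Let $h(Z)=\sum a_iZ^i$ be the monic minimal polynomial of $w$. Its other roots $w_j$ satisfy $|w-w_j|_*\ge|w|_*$, and so $|w-w_j|_*=\max\{|w|_*,|w_j|_*\}$. Multiplicativity of the Gauss norm gives $\max_i|a_iw^i|_*=|wh'(w)|_*$. From $h'(w)\partial w=-\sum(\partial a_i)w^i$ we obtain $|\partial w|_*\le|w|_*$. As $|u_0|_*\le|u|_*$, it follows that $|\partial u|_*\le|u|_*$. This contradicts maximality.

Thus $F$ is algebraically closed. Suppose that $u\in\K\setminus F$. The balls with centers $\partial v$ and radii $|u-v|_*$, $v\in F$, form a chain, because
$$
|\partial v-\partial v'|_*\le|v-v'|_*\le\max\{|u-v|_*,|u-v'|_*\}.
$$
Define $\partial u$ to be a common point of these balls. The resulting derivation of $F(u)$ satisfies the required bound on $F$ and on all factors $u-v$, hence on their products and quotients. This again contradicts maximality, and so $F=\K$.
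\end{proof}

For a regular point $x\in\Omega$, let $T(x)$ and $z(x)$ denote the quantities $T_k$ and $z^k$ of a Newton iteration at $x^k=x$.

\begin{Lemma}[\bf growth with a lower bound]\label{floor}
For every $\eta>0$ there are an integer $M\ge2$ and analytic functions $Q_1,\ldots,Q_M$ on $\R^n$ with the following property. If $x\in\Omega$ is regular, $\|g(x)\|\ge\eta$, and $\ell:=\|z(x)\|\le1/M$, then
\begin{equation}\label{floorineq}
\|Q_j\|_{x,z(x)}\ge\ell^{-1/M}|Q_j(x)|+\ell^M\quad\mbox{for some }j\le M.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\mathcal A=\{Q_1,Q_2,\ldots\}$ be the countable $\mathbb Q$-algebra generated by the coordinate functions, $\ph$, and all partial derivatives of $\ph$. It is closed under differentiation.

Suppose that for every $M\ge2$ some point $x_M$ violates the assertion for $Q_1,\ldots,Q_M$. Write $z_M:=z(x_M)=t_Md(x_M)$, $\ell_M:=\|z_M\|$, and $a_M:=\la g(x_M),z_M\ra$. Lemma~\ref{one}(i) gives
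\begin{equation}\label{sizes}
|t_M|=T(x_M)\le C\ell_M/\eta,\qquad|a_M|\ge c\,\ell_M^\nu.
\end{equation}
In particular, $T(x_M)<1$ for large $M$. Equality in \eqref{Tdef} and estimate \eqref{finitejet} then give
\begin{equation}\label{blocked}
|a_M|\le C\max_{2\le k\le N+1}|\nabla^k\ph(x_M)[z_M^k]|.
\end{equation}

Fix a free ultrafilter $\mathcal U$. For a real sequence $u=(u_M)$, put
$$
|u|_*:=\lim_{\mathcal U}|u_M|^{1/\log(1/\ell_M)}.
$$
The sequences with $|u|_*<\infty$, modulo those with $|u|_*=0$, form a field with a non-Archimedean absolute value. This is Robinson's asymptotic field \cite{LR}. Nonzero real constants have absolute value $1$, while $|(\ell_M)|_*=1/e$. Embed this field in a field $\K$ as in Lemma~\ref{extension}.

Denote by $x,z,t,a$, and $Q(x)$ for $Q\in\mathcal A$, the classes of the corresponding sequences. Then $H(x)z=-tg(x)$, and \eqref{sizes} gives $|t|_*<1$ and $a\ne0$. With a formal variable $s$, put
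$$
y:=x+sz,\qquad Q(y):=\sum_{i\ge0}\frac{s^i}{i!}\nabla^iQ(x)[z^i]\in\K[[s]].
$$
The failure of \eqref{floorineq}, combined with \eqref{jet}, implies that
\begin{equation}\label{nogrowth}
\mbox{for each }Q\in\mathcal A,\mbox{ all coefficients of }Q(y)\mbox{ have absolute value at most }|Q(x)|_*.
\end{equation}
Derivations of $\K$ act on vectors and series coefficientwise, and $\la\cdot,\cdot\ra$ is extended bilinearly.

\medskip\noindent
{\bf Claim 1:} \emph{There are bounded derivations $\partial_0,\partial_1,\ldots$ of $\K$ such that $\mathcal D:=\frac d{ds}-\sum_js^j\partial_j$ satisfies}
$$
\mathcal DQ(y)=0\quad\mbox{\it and}\quad\mathcal DQ(x)=\la\nabla Q(x),\mathcal Dx\ra\quad\mbox{\it for all }Q\in\mathcal A.
$$

We construct them inductively so that $\partial_jQ(x)=\la\nabla Q(x),v_j\ra$ for all $Q\in\mathcal A$, where $v_0:=z$ and $v_{j+1}:=-\partial_jz$. Suppose this is done for $j<k$, where $k\ge0$. The Leibniz rule gives $\partial_jQ(y)=\la\nabla Q(y),v_j-sv_{j+1}\ra$. Summation yields
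\begin{equation}\label{telescope}
\frac d{ds}Q(y)-\sum_{j<k}s^j\partial_jQ(y)=s^k\la\nabla Q(y),v_k\ra.
\end{equation}
Comparing the coefficients of $s^k$ and using \eqref{nogrowth}, we get $|\la\nabla Q(x),v_k\ra|_*\le|Q(x)|_*$. Hence $Q(x)\mapsto\la\nabla Q(x),v_k\ra$ is a well-defined bounded derivation on the ring $\{Q(x)\mid Q\in\mathcal A\}$. It extends boundedly to the field of fractions, and then to $\K$ by Lemma~\ref{extension}. This defines $\partial_k$. Letting $k\to\infty$ in \eqref{telescope} proves the claim.

\medskip\noindent
{\bf Claim 2:} \emph{All coefficients of $b:=\ph(y)-\ph(x)-\la g(x),y-x\ra$ have absolute value at most $|ta|_*$.}

\medskip
The map $\mathcal D$ is a derivation of $\K[[s]]$ that annihilates $y$ and $\ph(y)$. Therefore
$$
\mathcal Db=-\la H(x)\mathcal Dx,y-x\ra=st\la g(x),\mathcal Dx\ra=st\,\mathcal D\ph(x).
$$
Since $\ph(x)=\ph(y)-b-sa$, it follows that
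$$
\mathcal Db=-\frac{st}{1+st}\,\mathcal D(sa).
$$
All coefficients of this series have absolute value at most $|ta|_*$. The coefficients $b_k$ of $b$ satisfy $b_0=0$ and
$$
(k+1)b_{k+1}=(\mathcal Db)_k+\sum_{j\le k}\partial_jb_{k-j}.
$$
The claim follows by induction.

\medskip
For $k\ge2$ we have $b_k=\nabla^k\ph(x)[z^k]/k!$. Thus \eqref{blocked} and Claim~2 give $|a|_*\le|ta|_*<|a|_*$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{Theorem}[\bf global convergence without safeguards]\label{main}
Under {\rm(A)}, for every selection rule, and in particular for the pure Newton method, Algorithm~{\rm\ref{alg}} is almost surely well defined and satisfies
$$
\lim_{k\to\infty}\nabla\ph(x^k)=0.
$$
On this event every accumulation point is stationary. If the Hessian is nonsingular at one of them, then the whole sequence converges to it.
\end{Theorem}
\begin{proof}
Fix $\eta>0$, and take $M$ and $Q_1,\ldots,Q_M$ from Lemma~\ref{floor}. Constants below may depend on $\eta$. Choose $C_0\ge1$ with $|Q_j|\le C_0$ on $\Omega$ for all $j$, and put
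$$
u_{j,i}:=\log\frac{C_0}{|Q_j(x^i)|}\in[0,\infty],\qquad\underline u_{j,i}:=\log\frac{C_0}{\|Q_j\|_{x^i,z^i}}\le u_{j,i},\qquad\mathcal J_i:=\{j\mid u_{j,i}<\infty\}.
$$
Lemma~\ref{one}(ii) and Markov's inequality give $\gamma>0$ such that
\begin{equation}\label{tail}
\Prob_i\big(u_{j,i+1}>\underline u_{j,i}+\lambda\big)\le Cm_ie^{-\gamma\lambda}\quad\mbox{for }\lambda\ge0.
\end{equation}
Let $\mathcal G_k$ be the event that all $i\ge k$ satisfy
$$
E_i\le i^{-1/\nu},\qquad T_i\ge e^{-i^2},\qquad\mathcal J_i=\mathcal J_k,\qquad u_{j,i}\le i^2\ \mbox{ for }j\in\mathcal J_k.
$$

\noindent
{\bf Claim 1:} \emph{Almost surely, $\Prob_k(\mathcal G_k)\to1$.}

\medskip
The first two conditions hold eventually by Theorem~\ref{steps}(ii) and \eqref{density}, and the latter also gives $m_i=O(i)$. By \eqref{tail}, the sets $\mathcal J_i$ are almost surely nondecreasing, hence eventually constant. Apply \eqref{tail} with $\lambda=\gamma^{-1}\log(i^2m_i)$. The Borel--Cantelli lemma gives $u_{j,i+1}\le u_{j,i}+O(\log i)$, so the last condition also holds eventually. The events $\mathcal G_k$ therefore increase to an event of probability one. The claim follows from L\'evy's zero-one law.

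\medskip\noindent
{\bf Claim 2:} \emph{For all $k$ beyond a deterministic index, $\|g(x^k)\|\ge2\eta$ implies $\Prob_k(\mathcal G_k)\le1/2$.}

\medskip
Put
$$
\ep:=k^{-1/(2\nu^2)},\qquad L:=\lceil\log^4k\rceil,\qquad A:=\log^3k,\qquad J_i:=\log(1/\ell_i).
$$
Call an iteration $i\in[k,k+L)$ \emph{exceptional} if one of the following occurs:
\begin{itemize}
\item $\|x^{i+1}-x^i\|\ge\ep$ and $r_i\le\ep^{2\nu}$;
\item $\ell_i\le\ep$ and $u_{j,i+1}>\underline u_{j,i}+\log^2J_i$ for some $j$.
\end{itemize}
If $\ell_i\le\ep$, then $J_i\ge c\log k$ and $m_i\le CJ_i$. By Lemma~\ref{one}(iii) and \eqref{tail}, each iteration is exceptional with conditional probability at most $C\log^{-5}k$. So for large $k$, with conditional probability at least $1/2$, none is exceptional. It suffices to show that this is incompatible with $\mathcal G_k$ when $\|g(x^k)\|\ge2\eta$.

Suppose that both occur. Then $r_i\le k^{-1/\nu}=\ep^{2\nu}$, so all $L$ steps are shorter than $\ep$. Since $L\ep\to0$, we have $\|g(x^i)\|\ge\eta$ throughout. A gradient iteration would give $r_i\ge c$, so all these iterations are Newton iterations. Lemma~\ref{one}(i) gives $ce^{-i^2}\le\ell_i\le C\ep^2\le\ep$, and hence
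\begin{equation}\label{Jrange}
c\log k\le J_i\le k^3.
\end{equation}

Consider $V_i:=\sum_{j\in\mathcal J_k}\log(u_{j,i}+A)$. It satisfies $V_k\le C\log k$ and $V_i\ge0$. At iteration $i$, Lemma~\ref{floor} provides an index $j$ with
$$
\underline u_{j,i}\le\min\{u_{j,i}-J_i/M,\ MJ_i+\log C_0\}.
$$
As the iteration is not exceptional and $J_i$ is large,
$$
u_{j,i+1}\le\min\{u_{j,i}-J_i/(2M),\ 2MJ_i\}.
$$
In particular, $j\in\mathcal J_{i+1}=\mathcal J_k$. The corresponding term of $V_i$ decreases by at least
$$
\log\Big(1+\frac{J_i/(2M)}{2MJ_i+A}\Big)\ge c\min\{1,J_i/A\}.
$$
Every other term increases by at most $(\log^2J_i)/A$. By \eqref{Jrange}, this is $o(\min\{1,J_i/A\})$ uniformly as $k\to\infty$. Thus $V_{i+1}\le V_i-c\log^{-2}k$, and so $V_{k+L}\le C\log k-c\log^2k<0$. This contradiction proves Claim~2.

\medskip
The two claims show that almost surely $\|g(x^k)\|<2\eta$ for all large $k$. Taking $\eta=1,1/2,1/3,\ldots$ gives $g(x^k)\to0$.

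Finally, let $H$ be nonsingular at an accumulation point $\ox$. Then $\ox$ is an isolated stationary point, hence an isolated accumulation point. Near $\ox$ we have $\|x^{k+1}-x^k\|\le\|p^k\|\le C\|g(x^k)\|\to0$. Ostrowski's criterion \cite[Proposition~8.3.10]{FP} yields $x^k\to\ox$.
\end{proof}

\section{Local Linear and Quadratic Convergence Analysis}\label{sec:local}

Removing the threshold keeps the Newton direction in use at singular solutions. We consider local minimizers $\ox$ of two kinds.
\begin{itemize}
\item[\bf(QG)] \emph{Quadratic growth:} near $\ox$, we have $\ph(x)-\ph(\ox)\ge c\operatorname{dist}\big(x,\{\ph=\ph(\ox)\}\big)^2$.
\item[\bf(WG)] \emph{Weighted power growth:} in some affine coordinates centered at $\ox$, and for some exponents $q_i>0$, we have near $\ox$
$$
c\sum_i|x_i|^{q_i}\le\ph(x)-\ph(\ox)\le C\sum_i|x_i|^{q_i}.
$$
\end{itemize}
Condition (QG) allows nonisolated minimizers and is equivalent to the local Polyak--\L ojasiewicz inequality \cite{RB}. Condition (WG) holds, for example, for $x_1^4-x_1^2x_2^2+x_2^4$, whose Hessian vanishes at the minimizer and is indefinite arbitrarily close to it.

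\begin{Theorem}[\bf linear convergence at singular minimizers]\label{linear}
Assume {\rm(A)}. Consider the event that Newton iterations have positive lower density and that every stationary point with value $\ph_\infty$ is a local minimizer satisfying {\rm(QG)} or {\rm(WG)}. Almost surely on this event, $\{x^k\}$ converges R-linearly to a local minimizer, and $E_k\to0$ R-linearly.
\end{Theorem}
\begin{proof}
By \eqref{density}, there is $t>0$ such that the set $I$ of Newton iterations with $T_k\ge t$ has positive lower density. Lemma~\ref{one}(i) shows that $p^k\to0$ and $r_k\ge c|\Delta(x^k)|$ along $I$.

We claim that $|\Delta(x^k)|/E_k$ is bounded away from zero on $I$. Otherwise, pass to a subsequence along which this ratio tends to zero and $x^k\to\ox$. The point $\ox$ is stationary and has value $\ph_\infty$.

Suppose that (QG) holds at $\ox$. Let $x^k-v^k$ be a point of $\{\ph=\ph_\infty\}$ nearest to $x^k$. For large $k$ it is a local minimizer. Taylor's formula gives
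$$
g(x^k)=H(x^k)v^k+O(\|v^k\|^2),\qquad\la g(x^k),v^k\ra=2E_k+O(\|v^k\|^3).
$$
Since $\|v^k\|^2\le CE_k$, we obtain
$$
\Delta(x^k)=-\la g(x^k),d(x^k)\ra=\la v^k,g(x^k)\ra+O(\|v^k\|^2\|p^k\|)=(2+o(1))E_k,
$$
a contradiction.

Suppose that (WG) holds, with $\ox=0$. Put $A_k:=\operatorname{diag}(E_k^{1/q_i})$ and $\ph_k(y):=(\ph(A_ky)-\ph_\infty)/E_k$. Give the variable $x_i$ the weight $1/q_i$. The upper bound in (WG) excludes monomials of weight less than $1$ from the Taylor series of $\ph-\ph_\infty$. Hence $\ph_k$ converges, locally in $\mathcal C^2$, to the part $F$ of weight $1$, and $F(y)\ge c\sum|y_i|^{q_i}$.

Set $y^k:=A_k^{-1}x^k$ and $w^k:=A_k^{-1}p^k$. Both $x^k$ and $x^k+tp^k$ tend to $0$ and have values at most $\ph(x^k)$. By (WG), the sequences $y^k$ and $w^k$ are bounded, so we may assume that $y^k\to y$ and $w^k\to w$. By \eqref{Tdef}, $\ph$ varies by at most $2t|\Delta(x^k)|=o(E_k)$ on $[x^k,x^k+tp^k]$. Thus the coercive polynomial $F$ equals $1$ on $[y,y+tw]$, which forces $w=0$. The Newton equation $\nabla\ph_k(y^k)=\pm\nabla^2\ph_k(y^k)w^k$ now gives $\nabla F(y)=0$. This contradicts Euler's identity $\sum_iq_i^{-1}y_i\,\partial F(y)/\partial y_i=F(y)=1$.

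The claim shows that $E_{k+1}\le(1-c)E_k$ on $I$. Hence $E_k\le\rho^{2\nu k}$ for some rational $\rho\in(0,1)$ and all large $k$. Apply Lemma~\ref{one}(iii) with $\ep=\rho^k$ and the Borel--Cantelli lemma, simultaneously for all rational $\rho$. Since $r_k\le E_k$, we conclude that $\|x^{k+1}-x^k\|<\rho^k$ for all large $k$.
\end{proof}

Random damping prevents superlinear convergence, but it is easily phased out. Call iteration $k$ \emph{special} if $\lambda_k:=\lambda_{\min}(H(x^k))\ge\|g(x^k)\|^{1/3}$. In the \emph{modified algorithm}, special iterations use the Newton direction and draw $\omega_k$ uniformly from $[1-\min\{1/2,\|g(x^k)\|\},1]$. Other iterations are unchanged.

\begin{Theorem}[\bf quadratic convergence]\label{quadratic}
Under {\rm(A)}, the modified algorithm almost surely satisfies $\nabla\ph(x^k)\to0$. On this event, if the Hessian is positive definite at an accumulation point, then $\{x^k\}$ converges to that point Q-quadratically.
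\end{Theorem}
\begin{proof}
All iterates are almost surely regular, as in Remark~\ref{wellposed}. From any fixed index until the next special iteration, the process agrees with Algorithm~\ref{alg} restarted at that index. Hence Theorem~\ref{main} gives $g(x^k)\to0$ almost surely on the event that only finitely many iterations are special. In that case no accumulation point has a positive definite Hessian, since iterations near such a point would be special.

Suppose that infinitely many iterations are special, and write $g_k:=\|g(x^k)\|$. A special iteration with $g_k\ge\eta$ has $\lambda_k\ge\eta^{1/3}$, so it reduces $\ph$ by an amount bounded below in terms of $\eta$. Thus $g_k\to0$ along special iterations.

At a special iteration, $\|p^k\|\le g_k/\lambda_k\le\lambda_kg_k^{1/3}$ and $\delta_k\ge\lambda_k\|p^k\|^2$. Taylor's formula gives
$$
\ph(x^k+\omega_kp^k)-\ph(x^k)\le-\omega_k\delta_k\big(\tfrac12-Cg_k^{1/3}\big).
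$$
Since $\sigma<1/2$, we get $\tau_k=\omega_k$ once $g_k$ is small. Then
$$
g_{k+1}\le g_k^2+Cg_k^2/\lambda_k^2\le g_k/8,\qquad\lambda_{k+1}\ge\big(1-Cg_k^{1/3}\big)\lambda_k\ge\lambda_k/2.
$$
So all later iterations are special, and the steps are summable. The product of the factors $1-Cg_k^{1/3}$ is positive, so $\inf\lambda_k>0$ over these iterations. Thus $x^k$ converges to a point $\ox$ with positive definite Hessian, and $g_{k+1}\le Cg_k^2$. As $g_k$ is comparable to $\|x^k-\ox\|$, the rate is Q-quadratic.
\end{proof}

\section{Convergence under Quasiconvexity and Examples}\label{sec:examples}

We use the definitions of pseudoconvexity and strong quasiconvexity recalled in \cite[Section~5]{PT}.

\begin{Corollary}[\bf global minimization]\label{quasi}
Assume {\rm(A)}, and suppose that every stationary point in $\Omega$ is a global minimizer. Then the pure Newton method satisfies $\ph(x^k)\to\min\ph$ almost surely. Moreover:
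\begin{itemize}
\item[\bf(i)] If $\ph$ is pseudoconvex, then almost surely $x^k$ converges to the unique minimizer.
\item[\bf(ii)] If $\ph$ is strongly quasiconvex, then almost surely this convergence is R-linear, and it is Q-quadratic for the modified algorithm.
\end{itemize}
\end{Corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{main}. The stationary points of a pseudoconvex function are its global minimizers, and they form a convex set. By \eqref{osc}, this set contains no segment, which proves {\bf(i)}. A smooth strongly quasiconvex function is pseudoconvex, and its Hessian at a stationary point is positive definite; see \cite[Section~5 and Proposition~5.1]{PT}. Thus {\bf(ii)} follows from Theorems~\ref{linear} and \ref{quadratic}.
\end{proof}

The following examples mark the limits of Theorem~\ref{main}.

\begin{Example}[\bf nonregular starting points and saddles]
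Powell's function $x_1^4+x_1x_2+(1+x_2)^2$, discussed in \cite[Section~3.1]{Fl}, has $g(0)=(0,2)$, $d(0)=(-2,0)$, and $\Delta(0)=0$. The origin strictly minimizes it along the Newton line, so some starting points must be excluded. Next, for $x_1^2-x_2^2+x_2^4$ and the regular point $x^0=(1,0)$, all iterates stay on the first axis and converge to the saddle at the origin. Thus stationarity cannot be replaced by local minimality.
\end{Example}

\begin{Example}[\bf analyticity cannot be replaced by smoothness]\label{smooth}
Let $\phi\ge0$ be smooth, supported in $(0,1)$, and of integral $1$. Put $\chi(t):=\sum_{j\ge1}j\phi(j(t-j))$. Define an even function $F$ by $F(0)=F'(0)=0$ and
$$
F''(u):=e^{-1/u}\chi(u^{-3})+e^{-3/u}\quad\mbox{for }u>0.
$$
Every derivative of $\chi$ grows at most polynomially. Hence $\ph(u,v):=F(u)+v^2/2$ is $\mathcal C^\infty$-smooth, strictly convex, and coercive. Since $\chi$ has mean $1$ on each interval $[j,j+1]$, we have
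$$
F'(u)\sim u^2e^{-1/u},\qquad F(u)\sim u^4e^{-1/u}\qquad\mbox{as }u\downarrow0.
$$

Let $Z:=\{u>0\mid u^{-3}\in\operatorname{supp}\chi\}$. Take a small $u>0$ outside $Z$ and $0<v<1$. The Newton direction is $(-F'(u)e^{3/u},-v)$. Write the trial displacement of $u$ as $-su^2$. Then $\tau\sim se^{-2/u}$, $\tau\Delta\sim sF(u)$, and $v^2=o(\Delta)$. Since $F\ge0$, the Armijo test fails for $s>2/\sigma$. It holds for $s\le1/2$, because
$$
F(u)-F(u-su^2)\ge su^2F'(u-su^2)\sim se^{-s}F(u)
$$
and $e^{-1/2}>\sigma$. So the accepted value of $s$ lies in $[\beta/2,2/\sigma]$, and its density is bounded by a constant.

Consequently $1/u$ increases by at least $\beta/2$. In the interval of possible new values, $Z$ has relative measure $O(u^3)$. The next iterate therefore falls in $Z$ with probability $O(u^3)$. Summing over the iterations, we see that $Z$ is avoided forever with probability $1-O(u_0^2)$. In that case $u_k\to0$, all $\tau_k<1$, and $\sum\tau_k<\infty$. Hence $v_k=v_0\prod_{i<k}(1-\tau_i)$ has a positive limit. From an open set of starting points, and with probability close to one, the pure Newton method thus converges to a nonstationary point.
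\end{Example}

\section{Concluding Remarks and Further Research}\label{sec:conclusion}

For an analytic function with a bounded initial level set and a regular starting point, a random first trial stepsize is enough to globalize Newton's method. Almost surely the gradients tend to zero, with no Hessian modification, eigenvalue threshold, or gradient step. The analytic functions that detect short steps occur only in the proofs, and the algorithm never computes them.

\medskip
Several questions remain open. We have not shown that the whole sequence converges when the stationary set is arbitrary. The constants and exponents in Theorem~\ref{steps} have not been optimized, and Lemma~\ref{floor} is nonconstructive. It would also be useful to know whether analyticity can be weakened to $\mathcal C^2$-smoothness together with semialgebraicity, and whether the backward identity has an analogue for constrained problems.

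\end{document}
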